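# Convex Decreasing Algorithms with Byzantine Agents: Finite-time Termination with One Extra Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melbourne, Saraswat, Khatana, Patel and Salapaka showed that a convex decreasing consensus algorithm on a strongly connected digraph can be stopped simultaneously at all nodes, within any tolerance, by adding a real number and a bit to each message. We remove the real number, make the outputs identical, and allow every normal node to have up to $f$ Byzantine in-neighbors. The network is fixed, synchronous and anonymous. The nodes know $f$ and a bound $D$ on a propagation time that generalizes the diameter. The algorithm must converge despite the faults and be convex decreasing whichever $f$ in-neighbors lie. No further graph condition is imposed. The output is within $\varepsilon$ of the limit that would be reached if the faulty nodes fell silent at the time of the successful test. If the algorithm is convex decreasing against $2f$ liars, the output is within $\varepsilon$ of the limit whatever they do, and $2f$ is optimal. For $f\ge1$ our time bound has a term exponential in $D$. A second protocol has a polynomial bound, but gives up simultaneous halting and identical outputs.

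## I. Introduction

Networks of sensors, vehicles and learning agents often compute a common vector by repeated exchanges between neighbors. Such iterations usually converge only in the limit, so the agents have to decide for themselves when to stop. The decision should use little bandwidth and little knowledge of the network. It should also survive the presence of compromised agents.

For scalar states, [2] detects convergence by propagating the largest and smallest value. This method has been extended to delays [3], switching topologies [4] and quantized links [5]. The rule of [6] compares neighboring states and exchanges counters. For vector states, [1] treats every distributed consensus algorithm whose convex hulls are nested in time. Its Algorithm 1 and Theorem V.3 give simultaneous termination in any norm on a strongly connected digraph, using a diameter bound, one extra real number and one extra bit. These rules trust every node. In [1], a single node can force a premature stop by raising the convergence flag, or prevent stopping by reporting a large radius.

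The iteration itself can be protected against Byzantine nodes, both on complete graphs [7], [8] and on suitable incomplete digraphs [10], [11], [12]. Termination is then usually derived from the contraction rate of the particular algorithm. On complete graphs the nodes can estimate the number of rounds needed [7], [8], [9]. The vector algorithm of [12] runs for a time computed in advance from the graph and from bounds on the inputs. The works [13], [14] obtain finite-time convergence for specially designed dynamics. We know of no earlier Byzantine-tolerant stopping rule for an unspecified algorithm on an incomplete digraph.

Simultaneous stopping is an exact agreement problem [20]. Exact Byzantine agreement is solved in [15] for digraphs of known topology, and in [16] for anonymous complete graphs. Our nodes have no identifiers and know neither the topology nor the size of the network.

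*Statement of contribution.* The following hold under Assumptions 1–3 of Section II, which are those summarized in the abstract.

1. One extra bit per message lets all normal nodes halt in the same round with the same vector, within $\varepsilon$ of a possible limit of the algorithm (Theorem V.1). For $f\ge1$ the time bound is exponential in $D$. The case $f=0$ recovers the termination guarantee of [1] without the extra real number, and does not need strong connectivity.
2. If the halting times may differ and the outputs need only be close, the time bound becomes polynomial (Theorem V.2).
3. Both protocols approximate the limit under every future behavior of the faulty nodes when the algorithm is convex decreasing against $2f$ liars. No general stopping protocol does so with $2f-1$ in place of $2f$ (Theorem V.3).

Several tools are borrowed. Quorum intersection and the propagation argument of Lemma III.1 are forms of the necessary condition and its consequences in [10], and the word "quorum" follows [17]. Shifted grids are standard, see [21]. Our ballots follow the phase king and graded agreement patterns [18], [19], and Algorithm 2 uses the amplification step of [22]. The new ingredients are the one-bit certificate for the limit, an alarm with boundedly many false occurrences that replaces a named king, and a choice of links that removes the need for a size or degree bound.

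Section II fixes the model. Section III develops the stopping test, and Section IV shows how to agree on its outcome. The termination theorems are in Section V, followed by applications and conclusions.

## II. Definitions and Problem Statement

### A. Definitions and Notations

**Definition 1 (Network).** The network is a fixed finite digraph $\mathcal G=(\mathcal V,\mathcal E)$. The set of in-neighbors of $i$, excluding $i$, is $N_i^-$. Communication takes place in synchronous rounds $k=0,1,\dots$. A node can tell its incoming links apart, but has no identifier.

**Definition 2 (Normal and faulty nodes).** An unknown set $F\subsetneq\mathcal V$ is *faulty*, and $H=\mathcal V\setminus F$ is *normal*. In each round a normal node sends the same message on all its outgoing links. Faulty nodes may collude, know everything, and send different messages on different links.

**Definition 3 (Run).** An algorithm is a family of maps $\psi_{i,k}$. A *run* is a sequence of states $c^i(k)\in\mathbb R^d$, $i\in H$, with
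$$c^i(k+1)=\psi_{i,k}\big(c^i(k),(x_{ij}(k))_{j\in N_i^-}\big),$$
where $x_{ij}(k)=c^j(k)$ for $j\in H$ and $x_{ij}(k)$ is arbitrary for $j\in F$. If $j$ is silent, node $i$ uses $x_{ij}(k)=c^i(k)$.

**Definition 4 ($r$-convex decreasing).** An algorithm is *$r$-convex decreasing* if, for all arguments and all $J\subseteq N_i^-$ with $|J|\le r$,
$$\psi_{i,k}\big(x,(x_j)_j\big)\in co\big(\{x\}\cup\{x_j:j\in N_i^-\setminus J\}\big).\tag{1}$$

Condition (1) says that, from every state, the hull of the normal states cannot grow when at most $r$ nodes are faulty. To derive (1) from that property, make $J$ faulty and put all nodes outside $N_i^-$ at $x$.

Fix an integer $f\ge0$.

**Definition 5 (Quorum).** A *quorum* is a nonempty set $Q\subseteq H$ in which every node has at most $f$ in-neighbors in $H\setminus Q$. A subset of $H$ is *large* if it contains a quorum.

**Definition 6 ($f$-diameter).** For $S\subseteq H$ let
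$$\Gamma(S)=S\cup\{i\in H:|N_i^-\cap S|\ge f+1\}.$$
The set $S$ *spreads* if $\Gamma^t(S)=H$ for some $t$. The *$f$-diameter* is the least $t$ such that $\Gamma^t(S)=H$ for every $S$ that spreads.

The $f$-diameter is less than $|\mathcal V|$. If $f=0$, $F=\emptyset$ and $\mathcal G$ is strongly connected, it is the usual diameter.

### B. Resilient Vector Consensus Framework

**Assumption 1.** Every normal node has at most $f$ faulty in-neighbors.

**Assumption 2.** The algorithm is $f$-convex decreasing. In every run, from every initial state, the diameter of the normal states tends to zero.

**Assumption 3.** The nodes know $f$ and a common integer $D\ge1$ that is at least the $f$-diameter.

Taking $J=N_i^-\cap F$ in (1) shows that the hulls of the normal states are nested. They are compact and their diameters vanish, so every run has a common limit $c^\infty$. The faulty nodes can influence this limit. We write $c^*(s)$ for the limit of the run that has the same states up to time $s$ and in which the faulty nodes are silent from round $s$ on. It lies in the hull of the initial normal states. If $F=\emptyset$, then $c^*(s)=c^\infty$.

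A *stopping protocol* is a deterministic program that runs beside the iteration. It sees the node's states and incoming messages, but not the maps $\psi_{i,k}$. In our protocols each message consists of one vector and one bit, and a missing bit is read as $0$. The vector is the state $c^i(k)$ until the node has decided to stop iterating. After that, its place in the message is used to pass on the result. We regard an interrupted run as continued with arbitrary faulty behavior, and our statements hold for every such continuation.

Fix a norm $\|\cdot\|$ and a tolerance $\varepsilon>0$, and set
$$\ell=\frac{2\varepsilon}{\max\{\|x\|:\|x\|_\infty\le1\}}.$$
Every point of an axis-parallel cube of side $\ell$ is within $\varepsilon$ of its center. The time bounds involve three quantities that the nodes do not know:
$$\tau=\min\Big\{k:\max_{i,j\in H}\|c^i(k)-c^j(k)\|_\infty\le\frac{\ell}{d+1}\Big\},$$
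$$\Delta=\max\Big\{f+2,\ 1+\max_{i\in H}|N_i^-|\Big\},\qquad \Lambda=\max_{i,j\in H}\|c^i(0)-c^j(0)\|.$$
Assumptions 1–3 are in force from now on.

## III. Quorum Based Stopping Criterion

A node cannot wait for all its in-neighbors to come close, since faulty ones may never do so. The next theorem shows that it is enough to find a quorum whose states are close.

**Theorem III.1.** Let $Q$ be a quorum, and let $K$ be a closed convex set containing $c^i(s)$ for all $i\in Q$.

1. We have $c^*(s)\in K$.
2. If the algorithm is $2f$-convex decreasing, then $c^\infty\in K$.

Moreover, any two quorums intersect.

*Proof.* Suppose the states of $Q$ lie in $K$ at a time $k\ge s$, and let $i\in Q$. If the faulty nodes are silent, apply (1) with $J=N_i^-\cap(H\setminus Q)$. Each remaining vector is a state of $Q$ or a copy of $c^i(k)$, so $c^i(k+1)\in K$. Induction and passage to the limit prove 1. For 2, use $J=N_i^-\setminus Q$, which has at most $2f$ elements.

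If two quorums were disjoint, we could start one at a point $x$ and the other at $x'\ne x$. Part 1 would give $x=c^*(0)=x'$. ∎

**Lemma III.1.** Let $S\subseteq H$. If $S$ is large, then $\Gamma^D(S)=H$. Otherwise $\Gamma^D(H\setminus S)=H$.

*Proof.* If a set $R$ does not spread, then $H\setminus\bigcup_t\Gamma^t(R)$ is a quorum disjoint from $R$. For a large set $R=S$, this contradicts quorum intersection. For $R=H\setminus S$, it shows that $S$ is large. A set that spreads does so within $D$ steps. ∎

We identify an assignment of bits to the normal nodes with the set $S\subseteq H$ of nodes holding $1$. In the following two procedures every node sends its current bit for $D$ rounds.

- In $\mathrm{grow}(S)$, a node switches from $0$ to $1$ when at least $f+1$ of its links carry $1$ in one round.
- In $\mathrm{shrink}(S)$, a node switches from $1$ to $0$ when at least $f+1$ of its links carry $0$ in one round.

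The same symbols denote the final sets of ones. These sets depend on the faulty nodes, but the next lemma holds whatever those nodes do.

**Lemma III.2.**

1. $\mathrm{shrink}(S)\subseteq S\subseteq\mathrm{grow}(S)$, $\mathrm{grow}(\emptyset)=\emptyset$ and $\mathrm{shrink}(H)=H$.
2. If $S$ is large, then $\mathrm{grow}(S)=H$.
3. If $S$ is not large, then $\mathrm{shrink}(S)=\emptyset$ and $\mathrm{grow}(H\setminus S)=H$.

*Proof.* The inclusions are clear. Faulty links alone cannot cause a switch, which gives the rest of 1. After $t$ rounds of $\mathrm{grow}(R)$, the set of ones contains $\Gamma^t(R)$. After $t$ rounds of $\mathrm{shrink}(S)$, the set of zeros contains $\Gamma^t(H\setminus S)$. Now apply Lemma III.1. ∎

For $\gamma\in\{0,\dots,d\}$, *grid $\gamma$* is the partition of $\mathbb R^d$ into the cubes
$$\ell z+\frac{\gamma\ell}{d+1}(1,\dots,1)+[0,\ell)^d,\qquad z\in\mathbb Z^d.$$

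**Lemma III.3.** Some cube of some grid contains all normal states at all times $k\ge\tau$.

*Proof.* Let $[\alpha,\beta]$ be the range of one coordinate of the normal states at time $\tau$. The interval $(\alpha,\beta]$ contains at most one multiple of $\ell/(d+1)$, so at most one grid separates the states in this coordinate. There are $d$ coordinates and $d+1$ grids, so some grid does not separate them at all. Cubes are convex and the hulls are nested, which gives the claim for later times. ∎

**Definition 7 (Test).** A *test* at time $s$, with grid $\gamma$ and entrants $L\subseteq H$, takes $D$ rounds. Node $i$ finds the cube $K_i$ of grid $\gamma$ that contains $c^i(s)$. It *marks* each link whose vector in round $s$ lies outside $K_i$. Starting in round $s$, the nodes run $\mathrm{shrink}(L)$, reading every marked link as $0$. The resulting set $P\subseteq L$ consists of the nodes that *pass*.

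If $L=H$ and all normal states lie in one cube, then only faulty links can be read as $0$, and $P=H$.

**Theorem III.2.** Suppose $i\in P$. Let $U_i$ be the set of nodes that reach $i$ by a path of length at most $D$ lying entirely in $S=\{j\in L:K_j=K_i\}$. Then $U_i$ is large. All passing nodes have the same cube, and its center $v$ satisfies $\|v-c^*(s)\|\le\varepsilon$. If the algorithm is $2f$-convex decreasing, then also $\|v-c^\infty\|\le\varepsilon$.

*Proof.* Let $U^{(t)}$ be the set of nodes that reach $i$ inside $S$ in at most $t$ steps, and put $Z_t=\Gamma^t(H\setminus U_i)$. We claim that, for $0\le t\le D$, every node of $U^{(D-t)}\cap Z_t$ holds $0$ after $t$ rounds.

For $t=0$ the set is empty. Assume the claim for some $t<D$, and let $j\in U^{(D-t-1)}\cap Z_{t+1}$. If $j\in Z_t$, it already holds $0$. Otherwise $j$ has $f+1$ in-neighbors in $Z_t$. Each of them is of one of three kinds.

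- It is outside $L$, so it holds $0$ throughout.
- It is in $L\setminus S$, so $j$ has marked its link.
- It is in $S$, hence in $U^{(D-t)}$, so it holds $0$ by induction.

Thus $j$ reads $f+1$ zeros in the next round, which proves the claim.

Since $i\in U^{(0)}$ passes, $i\notin Z_D$. By Lemma III.1, $U_i$ is large. If $i'$ also passes, then $U_i$ and $U_{i'}$ intersect, so $K_i=K_{i'}$. The two bounds follow from Theorem III.1, applied to the closure of $K_i$. ∎

Nodes that did not pass learn $v$ through a *delivery*, which takes $D$ rounds. A node that holds $v$ sends it with bit $1$, and the other nodes send bit $0$. A node that receives the same vector with bit $1$ on $f+1$ links in one round adopts it.

**Lemma III.4.** During a delivery, a normal node can adopt only a vector already held by a normal node. If the normal holders all hold $v$ and form a large set, then every normal node ends with $v$.

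*Proof.* One of any $f+1$ links comes from a normal node. If $P$ is the initial set of holders, then after $t$ rounds the set of holders contains $\Gamma^t(P)$. Apply Lemma III.1. ∎

## IV. Peer to Peer Agreement Algorithm

The faulty nodes can arrange that some normal nodes pass a test and others fail. To halt together, the nodes must agree on the outcome. We first show that a successful test yields a subgraph of bounded in-degree in which one normal node reaches all the others.

Fix integers $w\ge f+2$ and $m>w^{4D}$, and consider a test with entrants
$$L=\{i\in H:|N_i^-|<w\}.\tag{2}$$
After the test, the nodes run $\mathrm{grow}(P)$ and choose links to *keep*. A node of $L$ keeps all its incoming links. A node outside $L$ keeps $f+1$ links that carried $1$ in the round in which it switched, or no links if it never switched. Every node therefore keeps at most $w-1$ links.

**Lemma IV.1.** If $P$ is large, there are a quorum $Q$ with $|Q|\le w^D$ and a node $u\in Q$ that reaches every normal node by a path of at most $3D$ kept links between normal nodes.

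*Proof.* Choose an inclusion-minimal quorum $Q\subseteq P$ and any $u\in Q$. The set $Q\setminus\{u\}$ is not large, so Lemma III.1 gives
$$\Gamma^D\big((H\setminus Q)\cup\{u\}\big)=H.$$
When a node of $Q$ is added in this process, $f+1$ of its in-neighbors are already present. At most $f$ of them are outside $Q$, so one is in $Q$. By induction, $u$ reaches every node of $Q$ within $D$ steps inside $Q$.

This holds for every $u\in Q$. Hence all of $Q$ reaches any fixed node of $Q$ within $D$ steps inside $Q$. Nodes of $Q\subseteq L$ have in-degree at most $w-1$, so $|Q|\le w^D$.

Now fix $u$. For $i\in P$, the large set $U_i$ of Theorem III.2 meets $Q$. Thus $u$ reaches $i$ within $2D$ steps inside $L$, where all links are kept.

Finally, $\mathrm{grow}(P)=H$. Every node of $H\setminus P$ keeps a link from a normal node that held $1$ before it did. Following these links backwards leads to $P$ in at most $D$ steps. ∎

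No node knows which node is $u$. We therefore let every node raise an alarm once, and limit the number of false alarms. The nodes hold $m$ successive *ballots*, each containing the following procedure.

**Definition 8 (Alarm).** At the start, certain nodes called *initiators* are alarmed. A normal node is an initiator in at most one of the $m$ ballots. In hop $t=1,\dots,3D$, alarmed nodes send $1$ and the others send $0$. A node *accepts* a $1$ in hop $t$ if the link is kept and has carried $1$ in hop $t$ of fewer than $w^{t-1}$ earlier ballots. A node that accepts a $1$ is alarmed for the rest of the ballot. The final set of alarmed normal nodes is denoted by $A$.

**Lemma IV.2.** Suppose $P$ is large, and take $Q$ and $u$ from Lemma IV.1. In a ballot in which $u$ is an initiator, $A=H$. In at least one ballot, $A\cap Q=\emptyset$.

*Proof.* We claim that a normal node is alarmed after hop $t$ in at most $w^t$ ballots. For $t=0$ this is the restriction on initiators. In hop $t$, each kept link is accepted in at most $w^{t-1}$ ballots. By induction, the total is at most $w^{t-1}+(w-1)w^{t-1}=w^t$.

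It follows that a normal node sends $1$ in hop $t$ in at most $w^{t-1}$ ballots. Its ones are therefore always accepted on kept links, and Lemma IV.1 gives the first assertion. The number of ballots in which $A$ meets $Q$ is at most $|Q|w^{3D}\le w^{4D}<m$, which gives the second. ∎

**Definition 9 (Agreement procedure).** After the links are chosen, set $B=\mathrm{shrink}(P)$. Then perform $m$ ballots, each consisting of three steps.

1. Compute $X_1=\mathrm{shrink}(B)$, $X_2=\mathrm{shrink}(X_1)$, $Y_0=\mathrm{grow}(B)$ and $Y_1=\mathrm{grow}(X_1)$.
2. Run the alarm. The initiators are the nodes that belong to $Y_1$ for the first time.
3. Replace $B$ by $\mathrm{shrink}\big(X_2\cup(Y_0\cap A)\big)$.

A ballot takes $8D$ rounds. A test and its agreement procedure take $(3+8m)D$ rounds together.

**Theorem IV.1.** The procedure ends with $B=\emptyset$ or $B=H$. It ends with $B=H$ if $P=H$, and with $B=\emptyset$ if $P$ is not large.

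*Proof.* We use Lemma III.2 throughout. If a ballot starts with $B=H$, then $X_2=H$ and it ends with $B=H$. If it starts with $B=\emptyset$, then $X_2=Y_0=\emptyset$ and it ends with $B=\emptyset$. So both unanimous states persist, and the second sentence of the theorem follows.

It remains to prove unanimity when $P$ is large. Take $Q$ and $u$ as above.

Suppose $u\in Y_1$ in some ballot, and consider the first such ballot. Then $u$ is an initiator, so $A=H$. Since $Y_1\neq\emptyset$, we have $X_1\ne\emptyset$. Hence $B$ is large and $Y_0=H$. The ballot ends with $B=H$.

Suppose instead that $u\notin Y_1$ in every ballot. Then $X_1$ is never large, so $X_2$ is always empty. Consider a ballot with $A\cap Q=\emptyset$. The set $Y_0\cap A$ misses the quorum $Q$, so it is not large. The ballot ends with $B=\emptyset$. ∎

## V. Finite-Time Termination

### A. Simultaneous Termination

Theorem IV.1 holds even when $w$ is smaller than some in-degrees. The nodes can therefore try increasing values of $w$ safely.

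> **Algorithm 1.** For stages $a=0,1,2,\dots$, let $m_a=2^a\big((f+2)^{4D}+1\big)$, and let $w_a$ be the largest integer with $w_a^{4D}<m_a$. In stage $a$, do the following for $\gamma=0,\dots,d$.
>
> 1. Run a test with grid $\gamma$ and entrants (2), where $w=w_a$.
> 2. Run the agreement procedure with $w=w_a$ and $m=m_a$, resetting all counters and initiator records.
> 3. A node in $B$ stops iterating and runs a delivery, in which the passing nodes initially hold the center of their cube. It outputs the vector it then holds and halts.
>
> If $f=0$, use $L=H$ in step 1, and replace step 2 by $B=\mathrm{grow}(P)$.

**Theorem V.1.** Under Assumptions 1–3, all normal nodes running Algorithm 1 halt at the same time $T$ and output the same vector $v$. If $s$ is the time of the last test, then
$$\|v-c^*(s)\|\le\varepsilon.$$
If $F=\emptyset$, or if the algorithm is $2f$-convex decreasing, then $\|v-c^\infty\|\le\varepsilon$. Moreover,
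$$T\le\tau+(2d+5)D\quad\text{if } f=0,\qquad T\le4\tau+67(d+1)D\,\Delta^{4D}\quad\text{if } f\ge1.$$

*Proof.* We first check that step 2 ends either with $B=\emptyset$, or with $B=H$ and $P$ large. For $f\ge1$ this is Theorem IV.1. For $f=0$ it is clear if $P=\emptyset$. If $f=0$ and $i\in P$, take a quorum inside $U_i$. Its members share a cube and have no in-neighbors outside the quorum, so they all pass. Hence $P$ is large and $B=H$.

Thus all normal nodes continue, or all begin the delivery in the same round. In the second case, Theorem III.2 and Lemma III.4 give the common output and the error bounds.

It remains to bound $T$. By Lemma III.3, one of the grids gives $P=H$, and hence termination, in any test with $L=H$ that starts at or after time $\tau$.

For $f=0$, a test starts every $2D$ rounds. Therefore $T\le\tau+2D+2D(d+1)+D$.

For $f\ge1$, stage $a$ has length
$$\lambda_a=(d+1)(3+8m_a)D\le11(d+1)Dm_a$$
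and is scheduled to start at $t_a=\sum_{b<a}\lambda_b$. Since $\lambda_{b+1}\le2\lambda_b$, we have $t_{b+1}\le2t_b+\lambda_0$. Note also that $m_0\le2\Delta^{4D}$.

Let $a$ be the first index with $t_a\ge\tau$ and $m_a>\Delta^{4D}$. Then $w_a\ge\Delta$, so $L=H$ in stage $a$, and $T\le t_{a+1}+D$. If $m_a\le2\Delta^{4D}$, summing the geometric series gives $t_{a+1}\le44(d+1)D\Delta^{4D}$. Otherwise $a\ge1$ and $m_{a-1}>\Delta^{4D}$, so the choice of $a$ forces $t_{a-1}<\tau$. Then
$$t_{a+1}\le4t_{a-1}+3\lambda_0\le4\tau+66(d+1)D\Delta^{4D}.$$
Adding $D$ completes the proof. ∎

**Remark 1.** The setting of [1] is $f=0$ with $\mathcal G$ strongly connected. There the hulls are required to be nested along runs, which is formally weaker than (1). We used (1) only to obtain nested hulls and Theorem III.1. In that setting the only quorum is $\mathcal V$, so Theorem III.1 follows from nestedness alone. Theorem V.1 therefore covers every algorithm covered by [1]. All states from time $s$ on lie in the certified cube, so they are within $2\varepsilon$ of the limit.

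**Remark 2.** With 32-bit reals, the overhead of [1] is 33 bits per message, against one bit here. The grids make identical outputs possible, at two costs. The dimension $d$ enters the time bound, and $v$ is only guaranteed to lie within $\varepsilon$ of the initial normal hull.

### B. Termination with a Polynomial Time Bound

The exponential term comes from agreeing exactly on which test succeeded. We now let the nodes agree approximately on a weight for each test, and output a weighted mean of the certified centers.

Suppose each normal node holds an integer $g_i\ge0$. A *refinement* takes $3D$ rounds. For $b=0,1,2$, the nodes run $\mathrm{grow}(S_b)$, where $S_b=\{i:g_i\equiv b \pmod 3\}$. Node $i$ *retains* each nonnegative $g\in\{g_i-1,g_i,g_i+1\}$ for which $i\in\mathrm{grow}(S_{g\bmod3})$. Its new value $g_i'$ is the sum of the smallest and the largest retained value.

**Lemma V.1.** We have $g_i'\ge0$ and $|g_i'-2g_i|\le1$. If all values equal $g$, all new values equal $2g$. These statements hold for the running nodes even if other normal nodes have halted. If none has halted and the values differ by at most $1$, then the new values differ by at most $1$.

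*Proof.* A node always retains $g_i$, which gives the first assertion. Halted nodes send no ones, so $\mathrm{grow}(\emptyset)=\emptyset$ still holds. This gives the second.

For the last assertion, let the values lie in $\{g,g+1\}$. The third residue class is empty, so only $g$ and $g+1$ can be retained. By parts 2 and 3 of Lemma III.2, one of them is retained by every node. The new values then all lie in $\{2g,2g+1\}$ or all lie in $\{2g+1,2g+2\}$. ∎

> **Algorithm 2.** Start with $B=\emptyset$. In phase $p=1,2,\dots$, do the following.
>
> 1. Run a test with grid $p\bmod(d+1)$, whose entrants are the nodes that have not committed. The passing nodes form $P_p$ and hold the center $v_p$.
> 2. Compute $X=\mathrm{shrink}(P_p)$. Set $g_i^p=1$ if $i\in\mathrm{grow}(X)$, and $g_i^p=0$ otherwise. Replace $B$ by $B\cup\mathrm{shrink}(X)$.
> 3. The nodes of $\mathrm{shrink}(B)$ *commit*. Let $q_i$ be the phase in which $i$ first commits. Replace $B$ by $\mathrm{grow}(B)$.
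> 4. For each $e<p$, refine the values $g^e$ once and run a delivery for $v_e$. Only nodes with $q_i<p$ take part in the deliveries, and they stop iterating when they first do so.
> 5. Put $\theta_i^e=g_i^e/2^{p-e}$, and let $\Lambda_i$ be the diameter of the set of centers held by $i$. If $i$ has committed, $p\ge q_i+2$ and $2^{q_i+3-p}\Lambda_i\le\varepsilon$, then $i$ halts with output
> $$o_i=\frac{\sum_e\theta_i^ev_e}{\sum_e\theta_i^e},$$
> where terms of weight zero are omitted.

**Theorem V.2.** Under Assumptions 1–3, every normal node running Algorithm 2 halts by time
$$2\tau+4D\big(d+8+\log_2(2+\Lambda/\varepsilon)\big)^2.$$
There is a point $z\in co\{c^*(s):s\ge0\}$ with $\|o_i-z\|\le2\varepsilon$ for all $i\in H$. If $F=\emptyset$, or if the algorithm is $2f$-convex decreasing, then $\|o_i-c^\infty\|\le\varepsilon$ for all $i\in H$.

*Proof.* *Commitment.* Phase $p$ lasts $(4p+2)D$ rounds, so it ends at time $2p(p+2)D$. Let $p_0=\lceil\sqrt{\tau/(2D)}\rceil$. The phases $p_0+1,\dots,p_0+d+1$ start at or after time $\tau$, and one of them uses the grid of Lemma III.3. If no node has committed before that phase, all pass its test and all commit. The first phase $q$ in which a normal node commits therefore satisfies $q\le p_0+d+1$.

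In step 3 of phase $q$ the set $B$ is large, so it is replaced by $H$. Hence $q_i\in\{q,q+1\}$ for every $i\in H$. The iteration is not interrupted before step 4 of phase $q+1$, so Theorem III.2 applies to the tests of phases $1,\dots,q+1$. Later tests have no entrants. No node halts before the end of phase $q+2$.

*The outputs are well defined.* Let $I\subseteq\{1,\dots,q+1\}$ be the set of $e$ for which $P_e$ is large. For $e\notin I$, all weights $\theta_i^e$ start at $0$ and stay there. For $e\in I$, every normal node holds $v_e$ after phase $q+2$, by Lemma III.4.

Since $B$ became nonempty, $\mathrm{shrink}(X)\neq\emptyset$ in some phase $e_0\le q$. In that phase $X$ was large, so all weights $\theta_i^{e_0}$ start at $1$ and stay there. Thus $\sum_e\theta_i^e\ge1$, and $o_i$ is a convex combination of the $v_e$ with $e\in I$. Theorem III.2 now gives the last assertion of the theorem.

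*Time.* Every center held by a normal node is within $\varepsilon$ of the initial normal hull, so $\Lambda_i\le\Lambda+2\varepsilon$. Each node therefore halts in a phase $p\le q+5+\log_2(2+\Lambda/\varepsilon)$. This gives
$$p+1\le\sqrt{\tau/(2D)}+d+8+\log_2(2+\Lambda/\varepsilon).$$
The phase ends by time $2(p+1)^2D$, and $(x+y)^2\le2x^2+2y^2$ yields the stated bound.

*Closeness.* Let $h$ be a normal node that halts first, in phase $p^*$. At the end of that phase, Lemma V.1 gives $|\theta_i^e-\theta_h^e|\le2^{e-p^*}$ for all $i\in H$ and $e\in I$. A refinement in a later phase $p$ changes $\theta_i^e$ by at most $2^{e-p}$, and these changes sum to at most $2^{e-p^*}$. The weights used in the outputs therefore satisfy
$$\sum_{e\in I}|\theta_i^e-\theta_h^e|\le\sum_{e=1}^{q+1}2^{e+1-p^*}\le2^{q_h+3-p^*}.$$
Since $\sum_e\theta_h^e(v_e-o_h)=0$, we have
$$o_i-o_h=\frac{\sum_{e\in I}(\theta_i^e-\theta_h^e)(v_e-o_h)}{\sum_{e\in I}\theta_i^e}.$$
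Here $\|v_e-o_h\|\le\Lambda_h$ and the denominator is at least $1$. The halting condition of $h$ gives $\|o_i-o_h\|\le\varepsilon$.

Let $s_e$ be the time of the test in phase $e$, and put $z=\sum_e\theta_h^e\,c^*(s_e)/\sum_e\theta_h^e$. Theorem III.2 gives $\|o_h-z\|\le\varepsilon$, and so $\|o_i-z\|\le2\varepsilon$. ∎

### C. Optimality of the Threshold $2f$

The next theorem shows that the use of $c^*(s)$ in place of $c^\infty$ cannot be avoided in general.

**Theorem V.3.** Let $f\ge1$ and $r=2f-1$. Consider scalar states on the complete graph with $3r+1$ nodes, at most $f$ of them faulty. No stopping protocol guarantees, for every $r$-convex decreasing algorithm satisfying Assumption 2 and every run, that each normal node halts with an output within $\varepsilon$ of $c^\infty$. This holds even with identifiers and messages of unlimited size.

*Proof.* In each round node $i$ sees $3r+1$ values, including its own. Let $\alpha_i$ be the $(r+1)$-th smallest and $\beta_i$ the $(r+1)$-th largest. Algorithm $\mathcal A_T$ leaves the states unchanged in rounds $k<T$, moves to $\beta_i$ in round $T$, and moves to $(\alpha_i+\beta_i)/2$ in each later round.

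After any $r$ values are deleted, the hull of the rest contains $[\alpha_i,\beta_i]$. So $\mathcal A_T$ is $r$-convex decreasing. Let the normal values have range $[x,y]$ and median $\mu$. There are at least $2r+1$ of them, so $x\le\alpha_i\le\mu\le\beta_i\le y$. Every midpoint lies in $[(x+\mu)/2,(\mu+y)/2]$. Thus the diameter at least halves in each round after $T$, and Assumption 2 holds.

Suppose a protocol as in the statement exists. Choose disjoint sets $M$ and $M'$ of $f$ nodes each, and a node $i$ outside both.

In the first execution, use $\mathcal A_0$ with $F=M$, and start all normal nodes at $0$. The faulty nodes run the protocol as if their states were constantly $3\varepsilon$. The normal states stay at $0$, so $i$ halts after some number $T$ of rounds with an output $o$ satisfying $|o|\le\varepsilon$.

In the second execution, use $\mathcal A_T$ with $F=M'$. The nodes of $M$ start at $3\varepsilon$, and the other normal nodes start at $0$. For $T$ rounds, the nodes of $M'$ send what they sent in the first execution. Node $i$ has the same view in both executions, so it again outputs $o$.

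Continue the run with $M'$ sending $3\varepsilon$ in round $T$. Each normal node sees this value $2f=r+1$ times and moves to it. Hence $c^\infty=3\varepsilon$ and $|o-c^\infty|\ge2\varepsilon$, a contradiction. ∎

## VI. Applications

### A. Ratio Consensus and Function Calculation

Consider ratio consensus as in [1], with no faults, a strongly connected digraph and primitive column stochastic weights $p_{ij}$. The ratio states $r^i=x^i/y_i$ satisfy
$$r^i(k+1)=\sum_j\frac{p_{ij}\,y_j(k)}{y_i(k+1)}\,r^j(k).$$
This is a convex combination, and the states converge to the average of the inputs [1]. By Theorem V.1, all nodes halt by time $\tau+(2d+5)D$ with one vector $v$ within $\varepsilon$ of that average.

Any function of $v$ then takes the same value at every node, even a discontinuous one such as a classification or an on/off decision. Outputs that are merely close do not have this property.

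### B. Byzantine Vector Consensus

The algorithm of [12] averages a node's state with Tverberg points of the received vectors. Each such point lies in the hulls of $f+1$ disjoint groups of received vectors. Deleting $f$ vectors leaves one group intact, so the algorithm is $f$-convex decreasing.

It is shown in [12, Section 5] that the algorithm converges, with at most $f$ faulty nodes in total, under the following condition. For every partition $\mathcal V=F'\cup V_1\cup V_2\cup C$ with $|F'|\le f$ and $V_1,V_2\ne\emptyset$, some node of $V_1$ has more than $df$ in-neighbors in $V_2\cup C$, or some node of $V_2$ has more than $df$ in-neighbors in $V_1\cup C$.

On these graphs, Theorems V.1 and V.2 apply. The nodes need only $f$ and $D$, rather than bounds on the inputs and on the contraction rate. The halting time follows the time $\tau$ of the actual run.

## VII. Conclusion

The termination guarantee of [1] extends to fixed synchronous networks with locally bounded Byzantine faults, at one extra bit per message. It applies to every $f$-convex decreasing algorithm that converges on the given network, provided the nodes know $f$ and a bound on the $f$-diameter. Convex decrease against $2f$ liars is the exact threshold for certifying the limit under all future attacks.

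For $f\ge1$ we obtained simultaneous halting with identical outputs, and a polynomial time bound, from two different protocols. We do not know whether a single one-bit protocol can achieve both in this model.
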